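# Water-Filling the Remaining Set: Memory–Read Tradeoffs for Safe Feature Monitoring in Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active set solvers for $\ell_1$ problems repeatedly check that the omitted features are still inactive. The Thunder solver makes this cheaper with two remaining sets, scanned at different frequencies. We ask how far such a scheme can be improved if it must list the violated features correctly after every update of the dual variable.

Suppose $p$ unit-norm features in $\mathbb R^n$ keep known margins $\delta_i$ along a dual path of quadratic variation $V$. For each $\rho>0$, about $n\sum_i\log_2^+(\rho/\delta_i)$ bits of memory reduce the cost to one scan plus about $V\sum_i\max(\delta_i,\rho)^{-2}$ column reads.

We prove two converses for high dimension, enough rounds, and margins bounded away from 0 and 1. For methods that certify each feature from a static shared index and its own rewritable record, this tradeoff is optimal, including the leading constant, even with exponentially many features. For unrestricted methods it is optimal within a factor $e$ when $p$ is at most a small multiple of $n$. The hard inputs are LASSO runs. These results concern online monitoring with free computation, not the cost of solving the LASSO by arbitrary means.

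## 1 Introduction

In sparse learning most features receive a zero coefficient, and solvers spend much of their time confirming this. For a design matrix $X$ with $n$ rows and unit-norm columns, and a response $\mathbf y$, the LASSO is

$$P:\ \min_\beta\ \tfrac12\|\mathbf y-X\beta\|_2^2+\lambda\|\beta\|_1. \tag{1}$$

An active set solver optimizes over a set $\mathcal A$ of features and watches the remaining set $\mathcal R$ for violations of the optimality conditions. We review three lines of work related to the cost of watching $\mathcal R$, and then describe our results.

### 1.1 Screening and Bi-level Selection

Gap safe screening [2] discards features using a ball around the dual variable. The time it needs to identify the active set is bounded in [3].

Thunder, due to Ren, Zhao and Li [1], also adapts the shrinking idea of [4]. A fraction $\varsigma$ of $\mathcal R$ forms a set $\mathcal R^1$ that is scanned at each outer iteration. The rest, $\mathcal R^2$, is scanned once in $K_2$ iterations. Their Theorem 1 accordingly charges for $(\varsigma+(1-\varsigma)/K_2)|\mathcal R|$ columns per outer iteration, and they leave the study of $\varsigma$ to future work. Lower bounds such as [5, 6] count the steps of a path-following or active set method. We study the cost of the checks between steps.

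### 1.2 Lazy Bounds and Approximate Features

StingyCD [7] skips a coordinate when the residual is close enough to a reference point. Approximate steepest coordinate descent [8] maintains safe intervals for the gradient entries. Stable screening [9] tests an approximate dictionary with known error bounds, and the VA-file [10] filters similarity queries with quantized vectors. Our algorithm combines a reference point with a quantized copy, so its ingredients come from these works. They do not give lower bounds relating memory to reads.

### 1.3 Compression without False Negatives

The closest lower bound is by Ingber, Courtade and Weissman [11]. They find the exact rate at which a Gaussian vector must be stored to dismiss one independent Gaussian query without false negatives. At correlation threshold $\alpha$, the rate is $\log_2(1/\alpha)$ bits per entry. Space bounds for static filters over many vectors appear in [12, 13].

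These results concern a summary that is written once. A solver issues correlated queries, rereads columns, and can move memory between features as it runs. To our knowledge no tight bound was known in that setting.

### 1.4 Our Contributions

Write $\log^+=\max(\log,0)$. For a level $\rho>0$, define

$$M(\rho)=n\sum_{i=1}^p\log_2^+\frac{\rho}{\delta_i},\qquad N(\rho)=V\sum_{i=1}^p\frac1{\max(\delta_i,\rho)^2}. \tag{2}$$

This allocation has the form of reverse water-filling in rate-distortion theory [14].

- With known margins, about $M(\rho)$ bits suffice for about $p+N(\rho)$ expected reads (Theorem 1).
- With this memory, every safe *local* monitor (Section 2.1) needs $(1-\varepsilon)N(\rho)$ reads, for $p\le e^{cn}$ (Theorem 2).
- Every safe monitor, however it uses this memory, needs $(1-\varepsilon)N(\rho)/e$ reads, for $p\le cn$ (Theorem 3).

Here $c>0$ is a small constant. Both lower bounds assume large $n$, enough rounds, and margins bounded away from 0 and 1. The main tool is a version of Urysohn's mean width inequality for a summary that is gradually forgotten (Lemma 2).

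## 2 Methodology

The dual of (1) restricted to $\mathcal A$ is

$$\max_{\theta\in\Delta_{\mathcal A}}D(\theta)=\tfrac12\|\mathbf y\|^2-\tfrac{\lambda^2}2\|\theta-\mathbf y/\lambda\|^2,\qquad \Delta_{\mathcal A}=\{\theta:|x^\top\theta|\le1\ \ \forall x\in\mathcal A\}.$$

The *quadratic variation* of $\theta_0,\dots,\theta_T$ is the maximum of $\sum_j\|\theta_{t_j}-\theta_{t_{j-1}}\|^2$ over increasing sequences of times. It is the quantity that recruiting controls.

**Lemma 1** *If $\theta_t$ is the dual optimum for $\mathcal A_t$ and $\mathcal A_0\subseteq\dots\subseteq\mathcal A_T$, the quadratic variation is at most $\frac2{\lambda^2}[D(\theta_0)-D(\theta_T)]$.*

**Proof**: For $s<t$, the point $\theta_s$ is the projection of $\mathbf y/\lambda$ onto a convex set containing $\theta_t$. Hence $\|\theta_t-\theta_s\|^2\le\|\theta_t-\mathbf y/\lambda\|^2-\|\theta_s-\mathbf y/\lambda\|^2$. These bounds telescope. $\square$

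### 2.1 Monitoring the Remaining Set

Let $\mathcal R=\{x_1,\dots,x_p\}$ consist of unit vectors. In round $t=0,\dots,T$, a *monitor* receives $\theta_t$ and lists the *violated* features, those with $|x_i^\top\theta_t|\ge1$. A round is an iteration at which the solver wants an exact answer.

The monitor may read columns adaptively, at unit cost each. In round 0 it reads all $p$. Between rounds it keeps $M$ bits. Computation, working space within a round, a random seed, and the dual points seen so far are free. All maps are Borel.

A monitor is *safe* if its lists are correct for every input and seed. Its lists then reveal nothing about the seed, so we treat the path as independent of the seed.

An input is *admissible* if the path has quadratic variation at most $V$ and $|x_i^\top\theta_t|\le1-\delta_i$ for all $i,t$. The monitor knows $V$, $T$ and the margins $\delta_i\in(0,1]$. Cost is measured on admissible inputs, while safety is required on all inputs.

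**Local Monitor**: *The memory consists of an index and one record per feature.*

- *The index has a fixed length. It is an arbitrary function of all the columns, written in round 0.*
- *Each record is a word of a prefix-free code and may be rewritten in every round.*
- *In each round a scheduler, which may see the whole input for free, sends each feature an $\ell$-bit command.*
- *A routine for feature $i$ sees its command, its record, the index, the dual points and the seed. It decides whether to read $x_i$, then gives its verdict and writes its new record.*

*Verdicts must be correct whatever the commands are. Under the actual scheduler and on admissible inputs, the index and records must total at most $M$ bits after each round.*

The index can hold a cluster tree or an approximate dictionary. The scheduler can sort features into any number of tiers and reassign their memory. The restriction is that, after round 0, reading one column does not help to certify another.

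### 2.2 Bi-level Selection by Margin

Put $r_i=\min(1,\delta_i/\rho)$ and $\zeta=\varepsilon/10$. We use Rogers' theorem [15]: for $n\ge9$ and $0<r<1$, the unit ball is covered by $O(n^{5/2}r^{-n})$ balls of radius $r$. By projection, the centers can be taken in the unit ball. Let $Q_r(x)$ be a center nearest to $x$.

---
**Input:** $\mathcal R$, margins $\delta_i$, $\rho$, $\varepsilon$, and $\theta_0,\theta_1,\dots$ online
**Result:** the violated features in each round

1. Set $\mathcal R^1=\{x_i:\delta_i<\rho\}$ and $\mathcal R^2=\mathcal R\setminus\mathcal R^1$. Draw a uniformly random orthogonal matrix $U$ from the seed.
2. In round 0, store the codeword of $\hat x_i=U^\top Q_{r_i}(Ux_i)$ for $x_i\in\mathcal R^1$. Set $\hat x_i=0$ on $\mathcal R^2$.
3. Whenever $x_i$ is read, say in round $a$, give the exact verdict. If it is violated, mark it to be read next round. Otherwise record $a$ and a value $\hat s_i$ within $\zeta\delta_i/2$ of $x_i^\top\theta_a$.
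4. In round $t$, declare an unmarked $x_i$ not violated if
$$|\hat s_i+\hat x_i^\top(\theta_t-\theta_a)|+\zeta\delta_i/2+r_i\|\theta_t-\theta_a\|<1.$$
Otherwise read it.

---
**Algorithm 1:** Water-Filling Monitor

## 3 Complexity Analysis

### 3.1 Complexity of the Water-Filling Monitor

**Theorem 1** *Let $n\ge9$, $\rho>0$ and $\varepsilon\in(0,1)$. Algorithm 1 is a safe local monitor with no commands. It uses $M(\rho)+O\big(\sum_i\log\frac{nT}{\varepsilon\delta_i}\big)$ bits. On every admissible input, its expected number of reads is at most*
$$p+(1+\varepsilon)N(\rho)+2pT^3e^{-(n-1)\varepsilon^2/200}.$$

**Proof**: Safety follows from $\|x_i-\hat x_i\|\le r_i$ and Cauchy–Schwarz. The memory bound follows from the covering number.

Write $\hat x_i=\alpha x_i+w$ with $w\perp x_i$. Since $\|\hat x_i\|\le1$ and $\|x_i-\hat x_i\|\le r_i\le1$, we have $\alpha\in[0,1]$ and $\|w\|\le r_i$. The law of $w$ is invariant under orthogonal maps fixing $x_i$. By the spherical cap bound, except with probability $2T^2e^{-(n-1)\zeta^2/2}$, all differences $d=\theta_t-\theta_a$ satisfy $|w^\top d|\le\zeta r_i\|d\|$.

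On this event, a read in round $t$ following one in round $a$ implies
$$1\le|(1-\alpha)x_i^\top\theta_a+\alpha x_i^\top\theta_t|+\zeta\delta_i+(1+\zeta)r_i\|d\|.$$
The first term is at most $1-\delta_i$, so $\|d\|\ge\frac{1-\zeta}{1+\zeta}\max(\delta_i,\rho)$. The variation bound allows at most $(1+\varepsilon)V/\max(\delta_i,\rho)^2$ such reads. Off the event there are at most $T$ reads after round 0. Sum over $i$. $\square$

### 3.2 Lower Bounds

A monitor may shorten a record between two reads, choosing what to forget after seeing the path. A bound for a single query does not control this. The next lemma shows that the squared uncertainties of the individual rounds still add up.

Let $\mu$ be the uniform probability measure on the unit ball $\mathbb B\subset\mathbb R^m$. For $K\subseteq\mathbb B$, let $r(K)=\mu(K)^{1/m}$, the radius of a ball with the same volume.

**Lemma 2** *There is an absolute constant $C_0$ with the following property. Let $0<\eta<1/(5k)$ and $m\ge C_0\eta^{-4}$. Let $z$ be uniform on a set $L\subseteq\mathbb B$ of positive measure, and let $g_1,\dots,g_k\sim\mathcal N(0,I_m/m)$, all independent.*

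*For $0\le s<k$, let $\mathcal P_s$ be a countable partition of $L$ that depends measurably on $g_1,\dots,g_s$. Suppose each cell of $\mathcal P_{s+1}$ is a union of cells of $\mathcal P_s$, and let $K_s$ be the cell of $\mathcal P_s$ containing $z$. Then, except with probability $2k(1+1/\eta)^ke^{-m\eta^2/8}$, some $z'\in K_{k-1}$ satisfies*
$$\langle z',g_1+\dots+g_k\rangle\ge\Big(\sum_{s=0}^{k-1}r(K_s)^2\Big)^{1/2}-7k^{3/2}\eta.$$

Call an input a *LASSO input* if there are $\mathbf y$, $\lambda$ and further unit features $v_1,\dots,v_T$ such that:

- $\theta_t$ is the dual optimum for $\mathcal A_t=\{v_1,\dots,v_t\}$, and all $t$ coefficients are nonzero;
- for $t<T$, the only violated feature outside $\mathcal A_t$ is $v_{t+1}$.

A solver that starts empty, solves its sub-problems exactly, recruits only violated features and drops only zero coefficients must follow this path. The monitor is in charge of $x_1,\dots,x_p$ and does not see the $v_t$ in advance.

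For both theorems, fix $V,\rho>0$, $\varepsilon\in(0,1)$, $\delta_0\in(0,\frac12)$ and an integer $T\ge4V/(\varepsilon\delta_0^2)$. The constant $c>0$ depends only on these five numbers. The margins are arbitrary in $[\delta_0,1-\delta_0]$.

**Theorem 2** *Let $n\ge1/c$ and $p\le e^{cn}$. Every safe local monitor with at most $M(\rho)+cnp$ bits and commands of $\ell\le cn$ bits makes at least $(1-\varepsilon)N(\rho)$ expected reads on some admissible LASSO input.*

**Theorem 3** *Let $n\ge1/c$ and $p\le cn$. Every safe monitor with at most $M(\rho)+cnp$ bits makes at least $(1-\varepsilon)N(\rho)/e$ expected reads on some admissible LASSO input. If $\rho\le\delta_0$, so that $M(\rho)=0$, the bound improves to $(1-\varepsilon)N(\rho)$.*

The proofs are in the appendices.

**Remark 1** *For large $n$, Algorithm 1 fits within $M(\rho)+cnp$ bits. Under the hypotheses of Theorem 2, the optimal worst-case cost of a local monitor is therefore $(1\pm\varepsilon)N(\rho)+O(p)$. The second term is negligible when $V$ is large compared with $\max(1,\rho)^2$.*

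## 4 Examples

We evaluate (2) in two cases, to leading order and in the regime of Remark 1. These are calculations, not experiments.

### 4.1 Equal Margins

If all margins equal $\delta$ and the memory is $B$ bits per matrix entry, then $\rho=2^B\delta$. The optimal number of reads is
$$4^{-B}\,pV/\delta^2.$$
Each extra bit per entry divides the cost by four. With $o(np)$ bits, no arrangement of tiers improves on the plain reference-point test.

### 4.2 Two Margins

Let 1% of the features have margin $2^{-7}$ and the rest margin $1/2$.

| Use of memory | Bits per entry | Reads divided by $pV$ |
|---|---|---|
| Scores and tier labels only | $o(1)$ | 167.8 |
| Small-margin columns cached at 32 bits and counted as free; scores for the others | 0.06 | 137.1 |
| Water-filling with $\rho=1/2$ | 0.06 | 4 |

## 5 Discussion

The results have the following consequences for bi-level selection.

- **Two sets suffice.** Among local monitors, the optimum is attained with the partition ratio $\varsigma=|\{i:\delta_i<\rho\}|/p$, where the memory budget determines $\rho$ through (2).
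- **The sets play different roles.** Features in $\mathcal R^1$ are stored at different precisions and reread at a common worst-case rate. Features in $\mathcal R^2$ have no stored copy and are reread at different rates.
- **The cost comes from safety.** If a small error probability is allowed, a Johnson–Lindenstrauss sketch [16] with $O(V\delta_i^{-2}\log(pT))$ numbers estimates every $x_i^\top(\theta_t-\theta_0)$ within $\delta_i/3$. One scan then suffices on admissible inputs, with a sketch length independent of $n$.

The scope is limited in three ways. A solver that postpones its checks or changes its iterates is not bound by these theorems. The covering code in Algorithm 1 is not computationally efficient. For non-local monitors, we do not determine the constant between $1/e$ and 1 when $M(\rho)>0$, and we do not treat $p\gg n$.

## 6 Conclusions

We determined, in high dimension, the leading-order tradeoff between memory and column reads for safe local monitoring of a remaining set. When $p\le cn$, unrestricted monitors can improve on it by at most a factor of about $e$. Whether coding across features gives any gain remains open.

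## Appendix-A. Proof of Lemma 2

We first need a one-step estimate. It is a Euclidean form of the cap inequality of Wu, Barnes and Özgür [17], and the proof uses the coupling of Bai, Wu and Özgür [18].

We use their Theorem 2.1, a sharpened Talagrand inequality, in this form. A random vector $z\in\mathbb R^m$ with finite second moment and differential entropy $h$ can be coupled with $Y\sim\mathcal N(0,I_m)$ so that $\mathbb E\langle z,Y\rangle\ge m\,e^{h/m}/\sqrt{2\pi e}$.

**Lemma 3** *Let $\eta\in(0,1)$, $m\ge C_0\eta^{-4}$, $K\subseteq\mathbb B$ and $0\le\tau<r(K)$. For $g\sim\mathcal N(0,I_m/m)$, except with probability $e^{-m\eta^2/8}$,*
$$r\big(\{z\in K:\langle z,g\rangle\ge\tau-\eta\}\big)^2\ge e^{-2\eta}\big(r(K)^2-\tau^2\big).$$

**Proof**: Put $\alpha=\tau/r(K)$ and $\chi=(1-\alpha^2)^{m/2}e^{-\eta m}$. Let $q(g)$ be the largest $u$ with $\mu\{z\in K:\langle z,g\rangle\ge u\}\ge\chi\mu(K)$. We must show $q(g)\ge\tau-\eta$. Since $K\subseteq\mathbb B$, the function $q$ is 1-Lipschitz and $|q(g)|\le\|g\|$. By Gaussian concentration it suffices to prove $\mathbb Eq\ge\tau-\eta/2$.

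Let $z$ be uniform on $K$. The quoted theorem and Stirling's formula for the volume of $\mathbb B$ give a coupling with $g'\sim\mathcal N(0,I_m/m)$ such that
$$\mathbb E\langle z,g'\rangle\ge r(K)-O(\log m/m).$$
Realize $g$ as $\alpha g'+\sqrt{1-\alpha^2}\,g''$, where $g''\sim\mathcal N(0,I_m/m)$ is independent of $(z,g')$.

Compare the law of $(z,g',g)$ with the law under which $g$ is independent of $(z,g')$. The density ratio is
$$(1-\alpha^2)^{-m/2}\exp\big(\tfrac m2(\|g\|^2-\|g''\|^2)\big).$$
Under the independent law, the event $F=\{\langle z,g\rangle>q(g)\}$ has probability at most $\chi$. Under the coupling, $\|g\|^2-\|g''\|^2$ has mean zero and variance at most $8/m$. Splitting on whether it exceeds $\eta$ gives
$$\Pr(F)\le8/(m\eta^2)+e^{-m\eta/2}.$$
Therefore, for large enough $C_0$,
$$\mathbb Eq\ge\mathbb E\langle z,g\rangle-2\,\mathbb E[\|g\|1_F]\ge\tau-O(\log m/m)-2\sqrt{\Pr(F)}\ge\tau-\eta/2.\qquad\square$$

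**Proof of Lemma 2**: Write $R_s=r(K_s)$, which is positive almost surely. Fix thresholds $\tau_1,\dots,\tau_k\in\eta\mathbb Z\cap[0,1]$. Define
$$D_s=\{z':\langle z',g_j\rangle\ge\tau_j-\eta\text{ for all }j\le s\},$$
$$\phi_s=\frac{r(K_s\cap D_s)}{R_s},\qquad\psi_s=\frac{r(K_s\cap D_{s+1})}{R_s}.$$
Both ratios lie in $[0,1]$, and $\phi_0=1$.

*Taking a step.* The set $K_s\cap D_s$ is determined by $z,g_1,\dots,g_s$, so it is independent of $g_{s+1}$. By Lemma 3, except with probability $e^{-m\eta^2/8}$,
$$\psi_s^2\ge\phi_s^2-\tau_{s+1}^2/R_s^2-2\eta.$$
If $\tau_{s+1}\ge\phi_sR_s$, this inequality is trivial.

*Forgetting.* Let $s\le k-2$. Given $g_1,\dots,g_{s+1}$ and $K_{s+1}$, the point $z$ is uniform on $K_{s+1}$. The conditional mean of $\psi_s^m$ is thus
$$\sum_{K\in\mathcal P_s,\ K\subseteq K_{s+1}}\frac{\mu(K\cap D_{s+1})}{\mu(K_{s+1})}=\phi_{s+1}^m.$$
By Markov's inequality, except with probability $e^{-\eta m}$ we have $\phi_{s+1}^2\ge e^{-2\eta}\psi_s^2\ge\psi_s^2-2\eta$.

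A union bound shows that, outside the stated failure probability,
$$\psi_{k-1}^2\ge1-\sum_{s<k}\tau_{s+1}^2/R_s^2-4k\eta$$
holds for all choices of thresholds at once.

Put $\Sigma=(\sum_sR_s^2)^{1/2}\le\sqrt k$. Choose $\tau_{s+1}$ by rounding $\sqrt{1-5k\eta}\,R_s^2/\Sigma$ down to the grid. Then $\psi_{k-1}^2\ge k\eta>0$, so there is a point $z'\in K_{k-1}\cap D_k$. It satisfies
$$\langle z',g_1+\dots+g_k\rangle\ge(1-5k\eta)\Sigma-2k\eta\ge\Sigma-7k^{3/2}\eta.\qquad\square$$

## Appendix-B. The Hard LASSO Input

From now on, constants in $O(\cdot)$ depend only on $V,\rho,\varepsilon,\delta_0,T$. We first take $\eta$ small in terms of these numbers, and then $c\le\eta$ small in terms of them and $\eta$. Since $n\ge1/c$, the dimension is as large as we need.

Put $\sigma^2=V/T\le\varepsilon\delta_0^2/4$. For small $\eta$,
$$\delta_i^2+\sigma^2+O(\eta)\le(1+\varepsilon/2)\delta_i^2. \tag{3}$$
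Also $M(\rho)=O(np)$ and $p=O(N(\rho))$.

Let $m=n-T-2$, and split $\mathbb R^n$ orthogonally as $\mathbb R\mathbf e_1\oplus\mathbb R\mathbf e_2\oplus\mathbb R^m\oplus\mathbb R^T$. Draw $z_1,\dots,z_p\sim\mu$ and $g_1,\dots,g_T\sim\mathcal N(0,I_m/m)$ independently. Let $w_t=g_1+\dots+g_t$, and let $G$ be the Gram matrix of the $g_t$.

With $\gamma=1+1/T$, define $\xi\in\mathbb R^T$ by
$$\xi_1=1+\sigma,\qquad\xi_t-\sigma=\gamma(\xi_{t-1}-\sigma)+\sqrt{1+\gamma^2}.$$
If the leading $t\times t$ block of $I-\eta^2\xi\xi^\top-(1-\eta)^2G$ is positive definite, write it as $H^\top H$ with $H$ its upper triangular Cholesky factor. Let $h_t\in\mathbb R^T$ be the last column of $H$, padded with zeros. Otherwise let $h_t=0$.

Set $\lambda=1$, $\mathbf y=\mathbf e_1/\eta$, and
$$u_t=\eta\xi_t\mathbf e_1+(1-\eta)g_t+h_t,\qquad\theta_t=\mathbf y-\sigma(u_1+\dots+u_t).$$
For $z\in\mathbb B$, put
$$x_i(z)=\eta(1-\delta_i-\eta)\mathbf e_1-(1-\eta)z+\omega\,\mathbf e_2,$$
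where $\omega\ge0$ makes the norm 1. The monitored columns are $x_i=x_i(z_i)$. Note that $\theta_t$ depends only on $g_1,\dots,g_t$.

Let $\mathcal E_0$ be the event that $\|G-I\|_{\rm op}\le\eta$ and $|\langle z_i,w_t\rangle|\le\eta$ for all $i,t$.

**Lemma 4** *If $p\le e^{cn}$, then $\Pr(\mathcal E_0)\ge1-\eta$. On $\mathcal E_0$ the construction is an admissible LASSO input. Moreover, for every $z'\in\mathbb B$,*
$$x_i(z')\text{ not violated at }\theta_t\quad\Longrightarrow\quad\sigma\langle z',w_t\rangle\le\delta_i+O(\eta). \tag{4}$$

**Proof**: With $T$ fixed, $G\to I$ in probability as $m\to\infty$. The second condition of $\mathcal E_0$ fails with probability at most $2pTe^{-m\eta^2/(2T)}$. This proves the probability bound.

Direct computation gives
$$x_i(z')^\top\theta_t=(1-\delta_i-\eta)\Big(1-\sigma\eta^2\sum_{s\le t}\xi_s\Big)+\sigma(1-\eta)^2\langle z',w_t\rangle.$$
This proves (4). It also gives $0\le x_i^\top\theta_t\le1-\delta_i$ on $\mathcal E_0$.

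On $\mathcal E_0$ we have $(1-\eta)^2G\preceq(1-\eta)I$, and $\eta^2\|\xi\|^2<\eta$ for small $\eta$. The full Cholesky factor therefore exists and the $u_t$ are orthonormal. So the quadratic variation is $T\sigma^2=V$.

Define unit features $v_1=u_1$ and $v_t=(u_t-\gamma u_{t-1})/\sqrt{1+\gamma^2}$. Since $u_t^\top\theta_T=\xi_t-\sigma$, we have $v_t^\top\theta_T=1$. Hence
$$v_t^\top\theta_s=1+\sigma\sum_{j>s}v_t^\top u_j.$$
This equals 1 for $t\le s$, exceeds 1 for $t=s+1$, and lies in $(0,1)$ for $t\ge s+2$.

By induction, $u_t$ is a combination of $v_1,\dots,v_t$ with positive coefficients. Thus $\mathbf y-\theta_s$ is a combination of $v_1,\dots,v_s$ with positive coefficients. Together with $v_t^\top\theta_s=1$ for $t\le s$, these are the KKT conditions for $\mathcal A_s$. $\square$

For both theorems we fix the seed and bound $\mathbb E[N1_{\mathcal E_0}]$ from below, where $N$ is the number of reads. Averaging over the seed then gives one input in $\mathcal E_0$ with at least that expected cost.

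If $x_i$ is read in $N_i$ rounds, split the rounds $0,\dots,T$ into $N_i$ consecutive *blocks*, each beginning with one of those rounds.

## Appendix-C. Proof of Theorem 2

We first make the distribution of a column, given the index, uniform on a set. The device is that of slice sampling [19], with a power-law entropy comparison as in [20].

**Lemma 5** *Let $Z$ be an $M_0$-bit function of $(z_1,\dots,z_p)$. There are random variables $U_i$ and sets $L_i$, determined by $(Z,U_i)$, such that:*

*(a) given $(Z,U_i)$, the point $z_i$ is uniform on $L_i$;*

*(b) each $z'\in L_i$ is the $i$-th entry of some tuple with the same value of $Z$;*

*(c) $\sum_i\mathbb E\ln\frac1{\mu(L_i)}\le(1+\frac1m)M_0\ln2+p(1+\ln(1+m))$.*

**Proof**: For the observed value $Z_0$, let $f_i(z')=\Pr(Z=Z_0\mid z_i=z')/\Pr(Z=Z_0)$, where the numerator integrates over the other entries. This is the conditional density of $z_i$ with respect to $\mu$.

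Using fresh randomness, draw $U_i$ uniformly from $(0,f_i(z_i))$, and set $L_i=\{f_i>U_i\}$. Given $Z$, the pair $(z_i,U_i)$ is uniform under the graph of $f_i$. This gives (a), and positivity of $f_i$ on $L_i$ gives (b).

The conditional density of $U_i$ is $u\mapsto\mu\{f_i>u\}$. Gibbs' inequality, against the density $\min(1,u^{-1-1/m})/(1+m)$ on $(0,\infty)$, gives
$$\mathbb E\ln\tfrac1{\mu(L_i)}\le\ln(1+m)+(1+\tfrac1m)\,\mathbb E\ln^+U_i.$$
Since $f\ln f\ge-1/e$, we have $\mathbb E\ln^+U_i\le\mathbb E\ln^+f_i(z_i)\le I(z_i;Z)+1/e$. Independence of the $z_i$ gives $\sum_iI(z_i;Z)\le M_0\ln2$. $\square$

**Proof of Theorem 2**: The seed and $\theta_0$ are fixed, so the index is a function $Z$ of $(z_1,\dots,z_p)$. Let $M_0$ be its length, and apply Lemma 5.

*Step 1: the partitions.* Fix a feature $i$, times $a<b$, and a sequence of commands for this feature. Condition on $Z,U_i,g_1,\dots,g_a$, and put
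$$L=\{z'\in L_i:\langle z',w_a\rangle\ge-\eta\}.$$
On $\mathcal E_0$ we have $z_i\in L$.

For $z'\in L$, run the routine of feature $i$ from round 0 on the column $x_i(z')$, with index $Z$ and the fixed commands. For $a\le s<b$, label $z'$ by $\bot$ if the routine reads in one of the rounds $a+1,\dots,s$. Otherwise label it by its record after round $s$.

The label at time $s+1$ is a function of the label at time $s$ and $g_1,\dots,g_{s+1}$. So the partitions of $L$ by label become coarser with time. Let $K_s$ be the cell of $z_i$.

Given $z_i\in L$, Lemma 2 applies to the steps $g_{a+1},\dots,g_b$. Outside its failure event, some $z'\in K_{b-1}$ has
$$\langle z',w_b\rangle\ge\Big(\sum_{s=a}^{b-1}r(K_s)^2\Big)^{1/2}-O(\eta). \tag{5}$$
By Kraft's inequality, for each $s$, the probability that $z_i\in L$ is labeled by a record, of length $\ell_s$ say, and yet
$$\mu(K_s)<\mu(L_i)\,2^{-\ell_s}e^{-\eta m} \tag{6}$$
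is at most $e^{-\eta m}$.

There are at most $pT^22^{\ell(T+1)}$ choices of $i,a,b$ and commands. For small $c$, a union bound gives an event $\mathcal E\subseteq\mathcal E_0$ of probability at least $1-2\eta$ on which, for every choice, (5) holds and (6) never occurs. In particular this covers the commands actually sent.

*Step 2: one block.* Work on $\mathcal E$. Let $\ell_{i,s}$ be the length of the actual record after round $s$, and put
$$B_{i,s}=\frac2m\Big(\ln\frac1{\mu(L_i)}+\ell_{i,s}\ln2\Big)\ge0.$$

Consider a block $\{a,\dots,b\}$ of feature $i$ with $a<b$. In round $b$, the routine declares the feature not violated without reading it. It does the same for every $z'\in K_{b-1}$. By Lemma 5(b), each such $z'$ occurs in an input with the same index. Safety under all commands therefore lets us apply (4) to it.

Since (6) does not occur, $r(K_s)^2\ge e^{-2\eta}e^{-B_{i,s}}$. Combining this with (4) and (5) gives
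$$\sigma^2\sum_{s=a}^{b-1}e^{-B_{i,s}}\le\delta_i^2+O(\eta).$$
Adding the term $s=b$ and using (3),
$$\sigma^2\sum_{s=a}^{b}e^{-B_{i,s}}\le(1+\varepsilon/2)\delta_i^2.$$
This also holds when $a=b$. Summing over blocks and features,
$$N\ge\frac{\sigma^2}{1+\varepsilon/2}\sum_{s=0}^{T-1}\sum_i\frac{e^{-B_{i,s}}}{\delta_i^2}\qquad\text{on }\mathcal E. \tag{7}$$

*Step 3: water-filling.* Put $B_i^*=\ln^+(\rho^2/\delta_i^2)$, so that $\sum_iB_i^*=(2\ln2)M(\rho)/n$. For all $B\ge0$,
$$e^{-B}/\delta_i^2\ge\max(\delta_i,\rho)^{-2}-\rho^{-2}(B-B_i^*). \tag{8}$$
If $\delta_i\le\rho$, the right side is the tangent at $B_i^*$. Otherwise it lies below the tangent at 0.

On $\mathcal E$, the memory bound $M\le M(\rho)+cnp$ gives, for every $s$,
$$\sum_iB_{i,s}\le\bar B:=\frac2m\Big(\sum_i\ln\frac1{\mu(L_i)}+(M-M_0)\ln2\Big).$$
The variable $\bar B$ is nonnegative, and Lemma 5(c) gives $\mathbb E\bar B\le\sum_iB_i^*+O(\eta p)$. Insert (8) into (7), multiply by $1_{\mathcal E}$ and take expectations:
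$$\mathbb E[N1_{\mathcal E}]\ge\frac{N(\rho)-O(\eta p)}{1+\varepsilon/2}\ge(1-\varepsilon)N(\rho).\qquad\square$$

## Appendix-D. Proof of Theorem 3

An unrestricted monitor can use one column to decode information about another. We handle this by revealing the columns in the order in which they will next be read.

**Proof**: *Step 1: the sets of consistent columns.* Fix $a<T$ and condition on $g_1,\dots,g_a$. Fix a candidate vector of next-read times $(t_i)\in\{a+1,\dots,T+1\}^p$, where $T+1$ means never. Relabel the features so that $t_1\le\dots\le t_p$.

For $S\in\{0,1\}^M$, let $\Omega_S$ be the set of tuples in $\mathbb B^p$ that lead to memory $S$ after round $a$ and have $\langle z_j,w_a\rangle\ge-\eta$ for all $j$. Let $K_i=K_i(S,z_1,\dots,z_{i-1})$ consist of those $z'$ for which the completions of $(z_1,\dots,z_{i-1},z')$ to a tuple in $\Omega_S$ have positive measure. For $i=p$, this means that the tuple itself lies in $\Omega_S$.

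By Fubini's theorem, almost every tuple in $\Omega_S$ has $z_i\in K_i$ and $\mu(K_i)>0$ for all $i$. Integrating out $z_p,\dots,z_1$ in turn gives
$$\int_{\Omega_S}\prod_i\mu(K_i)^{-1}\,d\mu^{\otimes p}\le1.$$

Now let $S$ be the actual memory. On $\mathcal E_0$, the actual tuple lies in $\Omega_S$. Sum the last bound over the $2^M$ states and apply Markov's inequality. On $\mathcal E_0$, outside an event of probability $e^{-\eta m}$,
$$\sum_i\ln\frac1{r(K_i)^2}\le\frac{2M\ln2}m+2\eta\le\sum_iB_i^*+O(\eta p), \tag{9}$$
where again $B_i^*=\ln^+(\rho^2/\delta_i^2)$.

Let $k_i=t_i-1-a$. If $k_i\ge1$, the vector $(w_{t_i-1}-w_a)/\sqrt{k_i}$ has law $\mathcal N(0,I_m/m)$ and is independent of $K_i$. Apply Lemma 2 with $k=1$, $L=K_i$ and the trivial partition. Outside its failure event, some $z'\in K_i$ has
$$\langle z',w_{t_i-1}\rangle\ge\sqrt{k_i}\,r(K_i)-O(\eta). \tag{10}$$

There are at most $pT^{p+1}$ choices of $i$, $a$ and candidate vector. Since $p\le cn$, there is an event $\mathcal E\subseteq\mathcal E_0$ of probability at least $1-2\eta$ on which (9) and (10) hold for all of them.

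*Step 2: safety.* On $\mathcal E$, take the true next-read times $t_i=t_i(a)$. Complete $(z_1,\dots,z_{i-1},z')$ from (10) to a tuple in $\Omega_S$.

The new input has the same memory after round $a$. It also agrees with the true input on every column read in rounds $a+1,\dots,t_i-1$, because such a column $j$ has $t_j<t_i$ and hence $j<i$. The two runs therefore coincide in these rounds, and neither reports a violation in round $t_i-1$.

By (4) and (10), $\sigma^2k_i\,r(K_i)^2\le\delta_i^2+O(\eta)$. With $\bar\sigma^2=\sigma^2/(1+\varepsilon/2)$, inequality (3) gives
$$\bar\sigma^2(t_i-a)\,r(K_i)^2\le\delta_i^2.$$
This also holds when $k_i=0$. Since $r(K_i)\le1$, (9) now implies
$$\sum_i\ln^+\frac{\bar\sigma^2(t_i(a)-a)}{\delta_i^2}\le\sum_iB_i^*+O(\eta p)\qquad(a<T). \tag{11}$$
For $a=T$ we have $t_i(a)=T+1$, and the left side is zero.

*Step 3: summing over time.* As $a$ runs through a block of feature $i$ with $h$ rounds, $t_i(a)-a$ takes the values $h,\dots,1$. For $u=\bar\sigma^2h$ and any $\nu>0$,
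$$\bar\sigma^2\sum_{j=1}^h\ln^+\frac{\bar\sigma^2j}{\delta_i^2}\ \ge\ \int_0^u\ln^+\frac v{\delta_i^2}\,dv\ \ge\ u\ln\Big(1+\frac\nu{\delta_i^2}\Big)-\nu.$$
The last expression is the tangent at $u=\delta_i^2+\nu$ to the integral, which is convex in $u$.

Sum over all blocks and use (11). On $\mathcal E$,
$$N\ge\frac{V}{(1+\varepsilon/2)\nu}\sum_i\Big[\ln\Big(1+\frac\nu{\delta_i^2}\Big)-B_i^*-O(\eta)\Big].$$

Take $\nu=e\rho^2$. If $\delta_i\le\rho$, then $\ln(1+\nu/\delta_i^2)-B_i^*\ge1$. If $\delta_i>\rho$, it is at least $\rho^2/\delta_i^2$, because $\ln(1+ex)\ge x$ on $[0,1]$. Hence
$$\mathbb E[N1_{\mathcal E}]\ge\frac{N(\rho)/e-O(\eta p)}{1+\varepsilon/2}\ge(1-\varepsilon)\frac{N(\rho)}e.$$

If $\rho\le\delta_0$, then every $B_i^*$ is zero, and we take $\nu=\varepsilon\delta_0^2/2$ instead. Now $\ln(1+\nu/\delta_i^2)\ge(1-\varepsilon/4)\nu/\delta_i^2$, and the same computation gives $\mathbb E[N1_{\mathcal E}]\ge(1-\varepsilon)N(\rho)$. $\square$
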